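# Sample Thresholds for Multimodal Bernoulli–Gaussian Dictionary Learning at Fixed Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far joint learning can reduce the number of samples needed to recover a dictionary from noisy multimodal data. We use the model of multimodal sparse Bayesian dictionary learning with Bernoulli variances. A fixed number of modalities share a support of mean size $s\ge1$ among $M$ atoms. They have independent Gaussian coefficients, dimensions $N_k$, and fixed positive noise variances $\sigma_k^2\neq1$. The dictionaries are random, $M/s$ and $N_k$ are at least a fixed power of $M$, and $s\log M=o(N_k)$. We find the exact order of the sample complexity of each dictionary. Up to logarithmic factors, dictionary $j$ needs

$$\min_k\,(N_j+N_k)\,(M/s)^{1+\min(1,\sigma_k^2)}$$

samples. One partner can therefore give a polynomial saving, and all remaining modalities together add at most a polylogarithmic one. If the dimensions are comparable and some $\sigma_k<1$, all dictionaries pass from unrecoverable to recoverable at a single sample size, which we compute with its leading constant. The lower bounds hold for every algorithm. The matching estimator takes exponential time.

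## I. Introduction

The same phenomenon is often recorded by several sensors whose dimensions and noise levels differ widely. A main reason to learn their dictionaries together is the expectation that the good sensors will help the poor ones. This paper measures that effect.

There are $J$ modalities and $L$ samples. Modality $k\in[J]=\{1,\dots,J\}$ has a dictionary $D_k\in\mathbb R^{N_k\times M}$ with unit-norm atoms $d_k^1,\dots,d_k^M$. In the multimodal sparse Bayesian dictionary learning (MSBDL) model of Fedorov and Rao [1], one sample is

$$y_k=D_kx_k+v_k,\qquad v_k\sim\mathsf N(0,\sigma_k^2I),\qquad x_k[m]\mid\gamma\sim\mathsf N(0,\gamma[m]).\tag{1}$$

All coefficients and noise vectors are independent given $\gamma$. The codes thus share their support but not their values.

In the experiments of [1], a noisy modality benefits greatly from a clean one. The benefit proved there concerns noiseless uniqueness. It lowers the count $J(s+1)\binom Ms$ inherited from [2] to $J(s+1/J)\binom Ms$, a factor of less than two. To our knowledge, the largest possible benefit under (1) has not been determined. Each of the closest analyses has at least one of these limitations:

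- **L1.** There is no noise, or the supports are revealed. The cost of uncertain supports, which a partner modality could reduce, is then not measured.
- **L2.** There is only one modality.
- **L3.** There is a single spike or a fixed number of atoms.

We review these analyses in light of L1–L3, with a summary in Table I.

Jung, Eldar and Görtz [3] prove minimax lower bounds for dictionary learning by revealing coefficients or supports. With known supports, each atom is seen in about $Ls/M$ labeled samples, so the relevant sample size at fixed noise is $N_kM/s$. Peng [4] obtains minimax rates for Bernoulli–Gaussian dictionaries with a fixed dimension and a fixed number of atoms.

Romanov, Bendory and Ordentlich [5] locate the noise level at which a Gaussian location mixture becomes harder to learn without labels. Beyond that level they prove a diverging, sublogarithmic penalty, without a matching upper bound. Keup and Zdeborová [6] find recovery thresholds for two rank-one views with fixed priors and aspect ratios. All-or-nothing transitions are known for a single sparse spike with a discrete prior [7], [8].

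| | [1] | [3] | [4] | [5] | [6] | [7], [8] |
|---|---|---|---|---|---|---|
| L1 | ✓ | ✓ | | | | |
| L2 | | ✓ | ✓ | ✓ | | ✓ |
| L3 | | | ✓ | | ✓ | ✓ |

*Table I. Limitations of earlier recovery results for the present question.*

### A. Contributions

Under the Bernoulli prior and the asymptotic regime of Section II-A, we prove the following.

1. We give lower and upper bounds of matching order for every dictionary, allowing unequal dimensions and noise levels. The lower bound exceeds the known-support scale $N_jM/s$ by a polynomial factor.
2. We show that the best single partner achieves the whole multimodal gain, up to logarithmic factors. This partner need not be the cleanest modality.
3. For comparable dimensions and $\min_k\sigma_k<1$, we prove an all-or-nothing transition and compute its leading constant.
4. We show that sharing a support can be polynomially less useful than sharing a code.

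### B. On the Motivation for a Lower Bound

MSBDL is designed to improve each modality's model with information from the others. Experiments cannot tell whether a better algorithm could extract much more of that information. A bound for all estimators answers this question, and also identifies the sensors worth recording.

## II. Proposed Approach

### A. Signal Model

We observe $L$ independent samples from (1). The variances $\gamma[m]$ are independent Bernoulli variables with mean $\epsilon=s/M$. The estimator knows $M$, $\epsilon$ and the noise levels. Logarithms are natural, and $\ell=\log(M/s)$.

**Assumption 1.** The number $J$, the levels $\sigma_k\in(0,\infty)\setminus\{1\}$ and a constant $\nu\in(0,1)$ are fixed. As $M\to\infty$,

$$1\le s\le M^{1-\nu},\qquad N_k\ge M^{\nu},\qquad s\log M=o(N_k)\quad\text{for all }k.$$

**Assumption 2.** Distinct atoms of each $D_k$ have inner product at most $M^{-\nu/3}$ in absolute value. The spectral norms satisfy $\|D_k\|^2\le C_0(1+M/N_k)$ for a fixed $C_0$.

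We call the dictionaries *random* if all atoms are independent and uniform on their unit spheres, as in the synthetic experiments of [1]. By the standard bounds for spherical caps and Gaussian matrices [18], random dictionaries satisfy Assumption 2 with $C_0=5$ with probability tending to one.

An estimate $\hat D_j$ has $M$ unit columns. As in [1], we score it by the alignment

$$\iota(d,\hat D_j)=\max_{m}|\langle d,\hat d_j^m\rangle|.$$

From now on $y_k$ is divided by $\sigma_k$, so that the noise has unit variance, and we write $\lambda_k=\sigma_k^{-2}$.

### B. How much does one sample reveal about one atom?

Consider one atom with all others removed, and project each modality onto it. The projections $z_k$ are independent $\mathsf N(0,1)$ variables if the atom is inactive and independent $\mathsf N(0,1+\lambda_k)$ variables if it is active. Denote these laws by $P_0,P_1$ and their expectations by $E_0,E_1$. For $A\subseteq[J]$ put

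$$r_\lambda(t)=\frac{1}{\sqrt{1+\lambda}}\exp\frac{\lambda t^2}{2(1+\lambda)},\qquad \xi_A(z)=\bar\epsilon\prod_{k\in A}r_{\lambda_k}(z_k),\qquad \bar\epsilon=\frac{\epsilon}{1-\epsilon}.$$

Then $\xi_A$ is the posterior odds that the atom is active. The density of $z_A$ with respect to $P_0$ is $f_A=(1-\epsilon)(1+\xi_A)$.

For nonempty $A$, define the total dimension, the smallest noise variance and the set of cleanest modalities by

$$N_A=\sum_{k\in A}N_k,\qquad \beta_A=\min_{k\in A}\sigma_k^2,\qquad A^\circ=\{k\in A:\sigma_k^2=\beta_A\}.$$

If $\beta_A>1$, set $K_A=\epsilon^2$ and $H_A=0$. If $\beta=\beta_A<1$, let $n=|A^\circ|$ and set

$$K_A=\kappa_A\,\epsilon^{1+\beta}\ell^{\,n/2-1},\qquad H_A=\tfrac12N_{A^\circ}\log\ell,\tag{2}$$

$$\kappa_A=\frac{\pi\,\beta^{n/2-1}}{(1+\beta)\sin(\pi\beta)\,\Gamma(n/2)}\prod_{k\in A}(1+\lambda_k)^{-\beta/2}\prod_{k\in A\setminus A^\circ}(1-\beta\lambda_k)^{-1/2}.\tag{3}$$

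For $\beta<1$, Lemma 1 shows that $K_A$ is asymptotic to the divergence $E_0[f_A\log f_A]$. This information comes from rare samples with projections of order $\sqrt\ell$. To recognize those samples, the cleanest atoms must be located to within an angle of order $\ell^{-1/2}$. The quantity $H_A$ is the entropy of doing so.

The limiting intensity of the odds $\xi_A$ under $P_0$, after division by $K_A$, is

$$\mu(dx)=\pi^{-1}\beta(1+\beta)\sin(\pi\beta)\,x^{-2-\beta}\,dx,\qquad x>0.$$

### C. Connection to Earlier Techniques

For one scalar observation, the exponent $1+\min(1,\sigma^2)$ is the known detection boundary for sparse heteroscedastic mixtures [9], [10]. Our problem adds unknown directions, interference among $M$ atoms, and modalities of different sizes.

The lower bound splits the posterior by its overlap with the truth, in the manner of Franz and Parisi [11]. It uses conditioned moments, as in [8], [12]. The estimator searches a net and then refines on fresh samples, as in [5]. Its high-noise branch combines two known ideas: a high-order statistic peaks near the atoms [13], and the logarithm of the characteristic function separates independent sources [14], [4].

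## III. Complete Algorithm

The input includes a target modality $j$ and a set $A\ni j$.

### A. Learning when $\beta_A<1$

Appendix C chooses a small constant $\zeta$ and a large constant $T$. Let

$$\phi(x)=\log(1+\min(x,T))\,\mathbf 1[x\ge1/T],\qquad \alpha_1=\int(1+x)\phi\,d\mu,\qquad L_1=\lceil(1-\zeta)L\rceil.$$

1. For each $k\in A$, take a smallest net $\mathcal N_k$ of the unit sphere of $\mathbb R^{N_k}$. Its radius is $(\ell\log\ell)^{-1/2}$ if $k\in A^\circ$, and $N_A/(LK_A)$ otherwise.
2. For each candidate $u\in\prod_{k\in A}\mathcal N_k$, let $z_k^i=\langle u_k,y_k^i\rangle$. Accept $u$ if
$$\sum_{i\le L_1}\phi(\xi_A(z^i))\ge(\alpha_1-\zeta)L_1K_A.\tag{4}$$
3. Fix $k_0\in A^\circ$. Keep a maximal family of accepted candidates with pairwise $|\langle u_{k_0},u'_{k_0}\rangle|\le1/2$.
4. For each kept $u$, output $u_j$ if $j\in A^\circ$. Otherwise output a maximizer over $w\in\mathcal N_j$ of
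$$\sum_{i>L_1}\mathbf 1[\xi_{A^\circ}(z^i)\ge1]\,\big(e^{-1/2}-\cos\langle w,y_j^i\rangle\big).\tag{5}$$

### B. Learning when $\beta_A>1$

Only modality $j$ is used. Fix an integer $R>4/\nu$ and a smallest net of radius $N_j/(L\epsilon^2)$. For each $u$ in the net, compute

$$\hat\Delta(u)=\sum_{t=0}^R(-1)^t\binom Rt\log\Big(\frac1L\sum_i\cos\big(\sqrt{2t/\lambda_j}\,\langle u,y_j^i\rangle\big)\Big).\tag{6}$$

Accept $u$ if $\hat\Delta(u)\ge((1-e^{-1})^R-\zeta_M)\epsilon$, where $\zeta_M\to0$ sufficiently slowly. Output a maximal family as in Step 3.

In either branch, the output is arbitrary if a logarithm is undefined or the family does not have $M$ members.

## IV. Analysis

We first state the lower bound and then show that the algorithm meets it. All proofs are in the Appendix.

**Theorem 1.** *Let Assumption 1 hold and let the dictionaries be random. Fix $j$ and $\eta\in(0,1)$, and suppose that*

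$$LK_A\le(1-\eta)H_A+o(N_A)\qquad\text{for every }A\ni j.\tag{7}$$

*Then, for every estimator using all $J$ modalities and every fixed $\tau>0$,*

$$E\Big[\frac1M\sum_m\mathbf 1[\iota(d_j^m,\hat D_j)>\tau]\Big]\to0.$$

We call $D_j$ *unrecoverable* when this conclusion holds. The case $\tau=0.99$ is the recovery measure of [1], but the theorem also excludes weak alignment. Since random dictionaries satisfy Assumption 2 with probability tending to one, it is also a minimax bound over that class when $C_0\ge5$.

**Theorem 2.** *Let Assumption 1 hold. Fix $j$, a set $A\ni j$ and $\eta>0$, and suppose that*

$$LK_A\ge(1+\eta)H_A\qquad\text{and}\qquad LK_A/N_A\to\infty.\tag{8}$$

*Then, for every fixed $\tau<1$, the algorithm of Section III satisfies*

$$P\big(\min_m\iota(d_j^m,\hat D_j)>\tau\big)\to1,$$

*uniformly over dictionaries satisfying Assumption 2.*

We call $D_j$ *recoverable* when some estimator has this guarantee.

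A direct use of Fano's inequality would reveal the dictionaries of all partners, and so would miss the cost of learning them. The main step for Theorem 1 is to show that a modality which is too expensive to learn can be replaced by pure noise, at vanishing cost in total variation. Such modalities are removed in turn until the target itself is removed.

## V. Results

Throughout this section, Assumption 1 holds and the dictionaries are random.

### A. The Best Partner

**Corollary 1.** *Let*

$$L_j^*=\min_{A\ni j}\frac{H_A+N_A}{K_A},\qquad \tilde L_j=\min_{k\in[J]}(N_j+N_k)(M/s)^{1+\min(1,\sigma_k^2)}.$$

*Then $D_j$ is unrecoverable if $L/L_j^*\to0$ and recoverable if $L/L_j^*\to\infty$. Moreover, $c\,\ell^{-J/2}\tilde L_j\le L_j^*\le C\ell\,\tilde L_j$ for constants $c,C>0$.*

The choice $k=j$ corresponds to unimodal learning. The gain over unimodal learning is always $o(M/s)$. Every smaller exponent occurs: with equal dimensions and $\sigma_k<1<\sigma_j$, partner $k$ saves a factor $(M/s)^{1-\sigma_k^2+o(1)}$.

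Table II shows the effect of dimension. Modality 1 is the cleanest, but modality 2 is the better partner for modality 3.

| Modalities observed | $\{3\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|
| Samples for $D_3$ | $M^{2.2}$ | $M^{2.0}$ | $M^{1.7}$ | $M^{1.7}$ |

*Table II. Sample complexity up to logarithms for $s=1$, dimensions $(M^{0.9},M^{0.3},M^{0.2})$ and noise variances $(0.1,\,0.4,\,2)$.*

### B. Comparable Dimensions

**Corollary 2.** *Suppose that all ratios $N_k/N_{k'}$ are bounded and that $\beta=\min_k\sigma_k^2<1$. Let $B$ be the set of modalities attaining this minimum, and put*

$$L^\dagger=\frac{N_B}{2\kappa_{[J]}}\Big(\frac Ms\Big)^{1+\beta}\Big(\log\frac Ms\Big)^{1-|B|/2}\log\log\frac Ms.$$

*For each fixed $\eta\in(0,1)$, every dictionary is unrecoverable if $L\le(1-\eta)L^\dagger$, and every dictionary is recoverable if $L\ge(1+\eta)L^\dagger$.*

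The formula gives the value of adding one modality of comparable dimension and noise variance $\sigma^2$.

- If $\sigma^2<\beta$, the exponent falls from $1+\beta$ to $1+\sigma^2$.
- If $\sigma^2=\beta$, the threshold falls by a factor of order $\sqrt{\log(M/s)}$.
- If $\sigma^2>\beta$, it falls by the constant factor $(1+\sigma^{-2})^{-\beta/2}(1-\beta\sigma^{-2})^{-1/2}>1$.

### C. Shared Codes

The earlier model of [15] imposes $x_1=\dots=x_J$. MSBDL relaxes this to a common support, and the two models have different exponents.

**Corollary 3.** *Let $J\ge2$, $N_k=N$ and $\sigma_k=\sigma<1$ for all $k$. If (1) is modified so that all codes equal one Bernoulli–Gaussian vector, all dictionaries are recoverable from $L=\lceil N(M/s)^{1+\sigma^2/J}\ell\rceil$ samples. Under (1) itself, the threshold is $N(M/s)^{1+\sigma^2+o(1)}$.*

### D. Discussion

The results are asymptotic, and they require fixed $J$, equal dictionary sizes and $\sigma_k\ne1$. The signal-to-noise ratio per active atom is fixed, so the total ratio $s/(N_k\sigma_k^2)$ tends to zero. The formulas are therefore not numerical predictions for the small 10–30 dB experiments of [1].

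For general dimensions and noise levels, Corollary 1 gives the order of the threshold but not its constant. We do not claim that MSBDL, or any polynomial-time method, attains the threshold.

## VI. Conclusion

For the Bernoulli–Gaussian MSBDL model in the regime of Assumption 1, we have determined how much one modality can help another. The possible saving is polynomial in $M/s$, and one well-chosen partner achieves it up to logarithms. With comparable dimensions and one noise variance below one, the optimal sample size is known to leading order.

## Appendix

The letters $c,C$ denote positive constants that depend only on fixed parameters. Statements are for sufficiently large $M$.

We use three facts about the unit sphere of $\mathbb R^N$. It has a net of radius $\varrho\le1$ with at most $(3/\varrho)^N$ points, and a coordinate $\rho$ of a uniform point satisfies

$$P(|\rho|>t)\le2e^{-Nt^2/2},\qquad P(\rho^2>1-\delta)\le\delta^{(N-1)/2}.\tag{9}$$

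The first two facts are standard [18]. The third holds because $1-\rho^2$ has law $\mathrm{Beta}(\frac{N-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{N-1}2,1)$.

### A. The Likelihood Ratio of One Atom

We repeatedly use the change of measure

$$E_0\,g(\xi_A)=\bar\epsilon\,E_1[g(\xi_A)/\xi_A].\tag{10}$$

We also use two classical results about a variable $X\ge0$ whose tail is regularly varying with index $-\beta\in(-1,0)$.

- *Breiman's lemma* [16]. If $U\ge0$ is independent of $X$ and $EU^{\beta'}<\infty$ for some $\beta'>\beta$, then $P(XU>t)\sim EU^\beta\,P(X>t)$.
- *Karamata's theorem* [17]. As $t\to\infty$, $E[X;X\le t]=O(tP(X>t))$ and $E[X^{\beta/2};X>t]=O(t^{\beta/2}P(X>t))$.

**Lemma 1.** *Let $\beta=\beta_A<1$. Let $\psi$ be a fixed, almost everywhere continuous function with $0\le\psi(x)\le C\min(x,x^{\beta/2})$.*

*(a) We have $\epsilon E_1\psi(\xi_A)/K_A\to\int x\psi\,d\mu$. If $\xi_A$ is replaced by $\xi_A\exp(-t(1+\|z_{A\setminus A^\circ}\|^2))$ for fixed $t>0$, the limit is multiplied by a factor that tends to one as $t\to0$.*

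*(b) For $k\in A^\circ$, uniformly in $0<\delta\le1$,*

$$\epsilon E_1\psi\big(\xi_Ae^{-\delta z_k^2}\big)\le C(\delta\ell)^{-1/2}K_A.$$

*(c) We have $E_0[f_A\log f_A]\sim K_A$. If $z^1,\dots,z^L$ are independent with density $f_A$ and $LK_A\to\infty$, then $\sum_i\log f_A(z^i)/(LK_A)\to1$ in probability.*

*Proof.* (a) Under $P_1$, write $z_k=\sqrt{1+\lambda_k}\,g_k$ with standard Gaussian $g_k$. Then $\xi_A=\bar\epsilon\,e^{G/\beta}U$, where

$$G=\frac12\sum_{k\in A^\circ}g_k^2,\qquad U=\prod_{k\in A}(1+\lambda_k)^{-1/2}\prod_{k\in A\setminus A^\circ}e^{\lambda_kg_k^2/2}.$$

Since $G$ has the Gamma law of shape $n/2$,

$$P(e^{G/\beta}>t)\sim(\beta\log t)^{n/2-1}t^{-\beta}/\Gamma(n/2).$$

The variable $U$ is independent of $G$, and $EU^{\beta'}<\infty$ for some $\beta'\in(\beta,1)$. Also, $EU^\beta$ equals the two products in (3) multiplied together. Breiman's lemma therefore gives, for each $x>0$,

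$$\frac{\epsilon P_1(\xi_A>x)}{K_A}\to\frac{(1+\beta)\sin\pi\beta}{\pi}\,x^{-\beta}=\int_x^\infty t\,\mu(dt).$$

This proves convergence of the part of the expectation where $\xi_A\in[1/b,b]$, for every $b>1$. By Karamata's theorem, the remaining part, divided by $K_A$, has upper limit at most $C(b^{\beta-1}+b^{-\beta/2})$. Let $b\to\infty$.

The stated replacement changes only $U$. The new value of $EU^\beta$ tends to the old one as $t\to0$, by dominated convergence.

(b) In polar coordinates, $z_k^2\ge G\omega^2$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^n$ and is independent of $(G,U)$. Since $P(|\omega|\le x)\le Cx$, we have $Ee^{-t\omega^2}\le Ct^{-1/2}$ for all $t>0$.

Choose $c_1>0$ with $\beta'(1-c_1/\beta)>\beta$. On $\{G\ge c_1\ell\}$,

$$\psi(\xi_Ae^{-\delta z_k^2})\le Ce^{-c_1\beta\delta\ell\omega^2/2}\min(\xi_A,\xi_A^{\beta/2}).$$

By independence and (a), this event contributes at most $C(\delta\ell)^{-1/2}K_A$. On $\{G<c_1\ell\}$, use $\psi(x)\le Cx^{\beta'}$. The contribution is at most $C\epsilon^{1+\beta'(1-c_1/\beta)}=o(\ell^{-1/2}K_A)$.

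(c) Let $h(x)=(1+x)\log(1+x)-x$. Two integrations by parts give

$$\int h\,d\mu=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{x^{-\beta}}{1+x}\,dx=1.\tag{11}$$

Since $E_0\xi_A=\bar\epsilon$,

$$E_0[f_A\log f_A]=(1-\epsilon)\big(E_0h(\xi_A)-h(\bar\epsilon)\big).$$

This is asymptotic to $K_A$ by (a), (10), (11) and $h(\bar\epsilon)=O(\epsilon^2)$. The variance of $\log f_A(z^i)$ is at most $E_0[(1+\xi_A)\log^2(1+\xi_A)]$, which is $O(K_A)$ by (a) and (10). Apply Chebyshev's inequality. ∎

### B. Proof of Theorem 1

Fix an index $m$. Reveal all other atoms and their coefficients in every modality, and subtract their contributions. What remains is independent of the revealed variables and has the form

$$y_k^i=\sqrt{\lambda_k}\,\gamma^ig_k^i\,d_k+v_k^i.\tag{12}$$

Here $d_k=d_k^m$ is uniform, $\gamma^i$ is Bernoulli with mean $\epsilon$, and $g_k^i,v_k^i$ are standard Gaussian. It suffices to show that, in (12), every list of $M$ unit vectors has vanishing probability of alignment above $\tau$ with $d_j$. Write $Y_A$ for the data of the modalities in $A$.

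**Lemma 2.** *In experiment (12), let $\emptyset\ne B\subseteq A$ satisfy one of these conditions:*

*(i) $|B|=1$ and $LK_A=o(N_B)$.*

*(ii) $\beta_A<1$, $B\subseteq A^\circ$, $\min_{k\in B}N_k\ge cN_B$, $LK_A\to\infty$, and $LK_A\le\frac{1-\eta}2N_B\log\ell$ for a fixed $\eta\in(0,1)$.*

*Then the following hold.*

*(a) Replacing $Y_B$ by independent standard Gaussian noise changes the law of $(d_{A\setminus B},Y_A)$ by $o(1)$ in total variation.*

*(b) For $k\in B$ and fixed $\tau>0$, any list of $M$ unit vectors computed from $Y_A$ has alignment above $\tau$ with $d_k$ with probability $o(1)$.*

*Proof.* Condition on $d_{A\setminus B}$. No bound below depends on its value. Let $P$ be the true law, and let $Q$ be the law with $Y_B$ replaced by noise. Unmarked expectations are under $P$. Put

$$z_k^i=\langle d_k,y_k^i\rangle,\qquad p_i=\frac{\xi_{A\setminus B}(z^i)}{1+\xi_{A\setminus B}(z^i)}.$$

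The likelihood ratio of the hypothesis $d_B=u$ against $Q$ is

$$\Lambda(u)=\prod_i\Big(1-p_i+p_i\prod_{k\in B}r_{\lambda_k}(\langle u_k,y_k^i\rangle)\Big).$$

Its average $\bar\Lambda=E_u\Lambda(u)$ over uniform $u$ is the likelihood ratio of the data under $P$ against $Q$.

Let $\rho_k=\langle u_k,d_k\rangle$. The representation $r_\lambda(t)=E_{x\sim\mathsf N(0,\lambda)}e^{xt-x^2/2}$ shows that, for a standard Gaussian $g$,

$$E_g\,r_\lambda\big(\rho t+\sqrt{1-\rho^2}\,g\big)=r_{\lambda\rho^2}(t).$$

The part of $y_k^i$ orthogonal to $d_k$ is pure noise. Hence the conditional mean of $\Lambda(u)$, given $d_B$ and all $(\gamma^i,z^i)$, is

$$Z(\rho)=\prod_i\Big(1-p_i+p_i\prod_{k\in B}r_{\lambda_k\rho_k^2}(z_k^i)\Big).$$

We bound $Z(\rho)$ in three ranges of $\rho$. Set $\delta=0$ in case (i) and $\delta=\ell^{-1+\eta/4}$ in case (ii). Define

$$\Omega=\{\rho\in[-1,1]^B:\min_{k\in B}\rho_k^2\le1-\delta\},\qquad \bar r(z)=\sup_{\rho\in\Omega}\prod_{k\in B}r_{\lambda_k\rho_k^2}(z_k)\ge1,$$

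$$\theta=\epsilon E_1\log(1+\xi_{A\setminus B}\,\bar r).$$

The formula for $r$ gives $r_{\lambda\rho^2}(t)\le Cr_\lambda(t)e^{-c(1-\rho^2)t^2}$. Therefore

$$\xi_{A\setminus B}\,\bar r\le C\xi_A\max_{k\in B}e^{-c\delta z_k^2}.$$

In case (i) this yields $\theta=O(K_A)$. For $\beta_A<1$ this follows from Lemma 1(a). For $\beta_A>1$ it follows from $\log(1+x)\le x$ and $E_1r_{\lambda_k}=(1-\lambda_k^2)^{-1/2}<\infty$. In case (ii), Lemma 1(b) yields $\theta\le C\ell^{-\eta/8}K_A$. In both cases,

$$L\theta=o(N_B).\tag{13}$$

*Small overlaps.* Fix $t_0\in(0,1)$ with $t_0\max_k\lambda_k\le1/2$. For $\|\rho\|_\infty\le t_0$, Gaussian integration gives

$$EZ(\rho)=\Big(1+E[\gamma^1p_1]\Big(\prod_{k\in B}(1-\lambda_k^2\rho_k^2)^{-1/2}-1\Big)\Big)^L\le e^{CL\theta\|\rho\|^2}.\tag{14}$$

Here $E[\gamma^1p_1]\le\theta$, because $x/(1+x)\le\log(1+x)$ and $\bar r\ge1$.

*Overlaps in $\Omega$.* The factors of $Z(\rho)$ with $\gamma^i=1$ have product at most

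$$W=\prod_{i:\gamma^i=1}\big(1+\xi_{A\setminus B}(z^i)\bar r(z^i)\big).$$

We have $\log W\ge0$ and $E\log W=L\theta$. By (13) and Markov's inequality, the event $\mathcal E_1=\{\log W\le\sqrt{L\theta N_B}\}$ has probability $1-o(1)$.

Condition on all $\gamma^i$, all $z^i_{A\setminus B}$, and those $z_B^i$ with $\gamma^i=1$. This determines $W$. The remaining factors of $Z(\rho)$ are independent with mean one. Thus

$$E[Z(\rho);\mathcal E_1]\le e^{o(N_B)}\qquad\text{uniformly for }\rho\in\Omega.\tag{15}$$

*Overlaps outside $\Omega$.* These occur only in case (ii). The variable

$$Z(\mathbf 1)=\prod_i f_A(z^i)/f_{A\setminus B}(z^i)$$

is the likelihood ratio of the projections under $P$ against $Q$. Hence $E[Z(\rho)/Z(\mathbf 1)]=E_QZ(\rho)=1$.

The product $\prod_if_{A\setminus B}(z^i)^{-1}$ has mean one, so it is bounded in probability. By Lemma 1(c), the event

$$\mathcal E_2=\{Z(\mathbf 1)\le\ell^{(1-\eta/2)N_B/2}\}$$

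has probability $1-o(1)$. It follows that $E[Z(\rho);\mathcal E_2]\le\ell^{(1-\eta/2)N_B/2}$ for every $\rho$.

By (9), a uniform $u$ has $\rho\notin\Omega$ with probability at most $\ell^{-(1-\eta/4)(N_B-J)/2}$. The product of these two bounds is at most

$$\ell^{-\eta N_B/8+J/2}\le e^{-N_B}.\tag{16}$$

*Proof of (a).* Let $\mathcal E=\mathcal E_1$ in case (i) and $\mathcal E=\mathcal E_1\cap\mathcal E_2$ in case (ii). Each $N_k$ with $k\in B$ is at least $cN_B$. So (9), (15) and (16) give, for each fixed $t>0$, a constant $c_t>0$ with

$$E\Big[E_u\big[\Lambda(u)\mathbf 1[\|\rho\|_\infty>t]\big];\mathcal E\Big]\le e^{-c_tN_B}.\tag{17}$$

By (9), (13) and (14), the range $\|\rho\|_\infty\le t_0$ contributes at most $E_ue^{o(N_B)\|\rho\|^2}=1+o(1)$. Hence $E[\bar\Lambda;\mathcal E]\le1+o(1)$. Jensen's inequality bounds the Hellinger affinity of the two data laws:

$$E_Q\bar\Lambda^{1/2}=E\bar\Lambda^{-1/2}\ge P(\mathcal E)^{3/2}\,E[\bar\Lambda;\mathcal E]^{-1/2}\ge1-o(1).$$

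Their total variation distance therefore tends to zero.

*Proof of (b).* Let $\Pi$ be the posterior law of $d_k$ given $(d_{A\setminus B},Y_A)$. Call a unit vector $d$ *isolated* if

$$\Pi\{d':|\langle d,d'\rangle|>\tau^2/2\}\le M^{-2}.$$

The posterior density of $d_B$ is $\Lambda/\bar\Lambda$, and $P(\bar\Lambda<1/M)\le1/M$. Apply Markov's inequality to (17) with $t=\tau^2/2$. The true $d_k$ is then isolated except with probability at most

$$P(\mathcal E^c)+M^{-1}+M^3e^{-c_tN_B}=o(1).$$

For a unit vector $w$, let $I$ be the set of isolated $d$ with $\langle d,w\rangle>\tau$, and let $b=\Pi(I)$. Then

$$\tau^2b^2\le\Big\|\int_Ix\,\Pi(dx)\Big\|^2=\int_I\!\int_I\langle x,x'\rangle\,\Pi(dx)\Pi(dx')\le\tfrac12\tau^2b^2+bM^{-2}.$$

So $b\le2\tau^{-2}M^{-2}$. Now sum over the $M$ list vectors and their negatives. The probability that $d_k$ is both isolated and aligned with the list is at most $4/(\tau^2M)$. ∎

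We now prove the theorem. For $A\ni j$, let $S(A)$ be the best success probability in (12) of a possibly randomized list based on $Y_A$. We show that $S(A)\to0$ by induction on $|A|$.

It suffices to find, within any subsequence, a further subsequence along which this holds. We may therefore assume that $LK_A/N_A$ has a limit in $[0,\infty]$, and that the set $B$ chosen below does not depend on $M$.

If the limit is zero, let $B$ consist of one modality of largest dimension in $A$. Then condition (i) holds.

If the limit is positive, then $LK_A\to\infty$, and (7) gives $LK_A\le(1-\eta+o(1))H_A$. In particular $H_A>0$, so $\beta_A<1$. Take

$$B=\{k\in A^\circ:N_k\ge\eta N_{A^\circ}/(4J)\}.$$

Then $N_B\ge(1-\eta/4)N_{A^\circ}$, so condition (ii) holds with $\eta/2$ in place of $\eta$.

If $j\in B$, Lemma 2(b) gives $S(A)\to0$. This covers the base case $A=\{j\}$. Otherwise Lemma 2(a) gives $S(A)\le S(A\setminus B)+o(1)$, and the induction hypothesis applies. The expectation in Theorem 1 is at most $S([J])$. ∎

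### C. Proof of Theorem 2

All estimates are uniform over candidates and over dictionaries satisfying Assumption 2. Assumptions 1 and 2 give

$$\epsilon\|D_k\|^2=o(1/\ell).\tag{18}$$

**Lemma 3.** *Let $u$ be a unit vector, let $t\ge2M^{-\nu/3}$, and let $I=\{m:\langle u,d_k^m\rangle^2>t\}$. Then*

$$|I|\le2/t,\qquad\sum_{m\in I}\langle u,d_k^m\rangle^2\le1+2M^{-\nu/3}/t.$$

*In particular, at most one atom has $\langle u,d_k^m\rangle^2>2/3$.*

*Proof.* Gershgorin's theorem, applied to the Gram matrix of these atoms, gives $t|I|\le\sum_{m\in I}\langle u,d_k^m\rangle^2\le1+M^{-\nu/3}|I|$. The claims follow. ∎

Steps 1–4 treat the case $\beta=\beta_A<1$.

*1) Interference from other atoms.* Fix unit vectors $(u_k)_{k\in A}$, and put $a_k^m=\langle u_k,d_k^m\rangle^2$. The projections of one sample can be written as

$$z_k=\sqrt{1+\lambda_kV_k}\,g_k,\qquad V_k=\sum_m\gamma[m]a_k^m,$$

where $g$ is standard Gaussian and independent of $\gamma$.

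Call $m$ *heavy* if $\max_{k\in A}a_k^m>\ell^{-3}$. By Lemma 3 there are at most $2J\ell^3$ heavy indices. Let $V_k'$ be the contribution of the other indices to $V_k$. Since $e^x-1\le2x$ on $[0,1]$,

$$Ee^{\ell^3V_k'}\le\exp(2\epsilon\ell^3\|D_k\|^2).$$

Let $\mathcal R$ be the event on which all three of the following hold:

- At most one heavy index is active.
- $\|g\|^2\le5\ell$.
- $V_k'\le2\epsilon\|D_k\|^2+2\ell^{-2}$ for all $k\in A$.

A union bound and exponential Markov inequalities give $P(\mathcal R^c)=O(\ell^6\epsilon^2)=o(K_A)$.

Put $z^{(0)}=g$ and $z_k^{(m)}=\sqrt{1+\lambda_ka_k^m}\,g_k$. By (18), on $\mathcal R$ we have

$$\xi_A(z)=(1+o(1))\,\xi_A(z^{(m)}),\tag{19}$$

where $m$ is the active heavy index, or $0$ if there is none. The vector $z_k^*=\sqrt{1+\lambda_k}\,g_k$ has law $P_1$, and

$$\xi_A(z^{(m)})=\xi_A(z^*)\exp\Big(-\sum_{k\in A}\frac{\lambda_k^2(1-a_k^m)}{2(1+\lambda_k)^2}(z_k^*)^2\Big).\tag{20}$$

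Fix $x>0$. If $a_k^m\le1-\delta$ for some $k\in A^\circ$, then (20) and Lemma 1(b) give

$$\epsilon P(\xi_A(z^{(m)})\ge x)\le C_x(\delta\ell)^{-1/2}K_A.\tag{21}$$

Suppose instead that $a_k^m\le2/3$ for all $k\in A^\circ$. Then every coefficient of $g_k^2/2$ in $\log\xi_A(z^{(m)})$ is at most a constant smaller than $1/\beta$. So $\xi_A(z^{(m)})/\bar\epsilon$ has a bounded moment of some fixed order $\beta''>\beta$, and

$$\epsilon P(\xi_A(z^{(m)})\ge x)\le C_x\epsilon^{1+\beta''}=o(\ell^{-3}K_A).\tag{22}$$

*2) False candidates are rejected.* Choose $\zeta\in(0,1/3)$ with $(1-3\zeta)(1-\zeta)(1+\eta)>1$. Let $\alpha_0=\int(e^\phi-1)\,d\mu$. As $T\to\infty$, the integrand of $\alpha_1-\alpha_0$ increases to $h$. By (11), we can fix $T>1$ with $\alpha_1-\alpha_0\ge1-\zeta$.

Say that $u$ *matches* $m$ if $a_k^m\ge1-C_1/\ell$ for all $k\in A^\circ$. The constant $C_1$ is chosen below. Suppose that $u$ matches no index. Since $\phi$ is nondecreasing, (19) gives, for every fixed $b\in(1,2)$,

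$$E[e^{\phi(\xi_A(z))}-1]\le TP(\mathcal R^c)+E_0[e^{\phi(b\xi_A)}-1]+T\sum_{m\text{ heavy}}\epsilon P\Big(\xi_A(z^{(m)})\ge\frac1{2T}\Big).$$

By (10) and Lemma 1(a), the second term is $(b^{1+\beta}\alpha_0+o(1))K_A$. By Lemma 3, bound (22) applies to all but at most $J$ terms of the sum. Bound (21) applies to the remaining terms with $\delta=C_1/\ell$.

Taking $b$ close to one and $C_1$ large makes the right side at most $(\alpha_0+\zeta)K_A$. By Chernoff's bound, $u$ passes test (4) with probability at most

$$\exp(-(1-3\zeta)L_1K_A).$$

By (8), the logarithm of the number of candidates is at most

$$(1+o(1))H_A+N_A\log\frac{3LK_A}{N_A}\le\Big(\frac1{1+\eta}+o(1)\Big)LK_A.$$

Our choice of $\zeta$ makes the union bound tend to zero. With probability $1-o(1)$, every accepted candidate therefore matches an index.

*3) Every atom is found.* Let $u$ consist of the net points nearest to $(d_k^m)_{k\in A}$. Then $1-a_k^m\le1/(\ell\log\ell)$ on $A^\circ$, and $1-a_k^m=o(1)$ on $A\setminus A^\circ$. In particular, $u$ matches $m$.

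Other active atoms can only increase each $z_k^2$, so

$$E\phi(\xi_A(z))\ge(1-\epsilon)E_0\phi(\xi_A)+\epsilon E\phi(\xi_A(z^{(m)})).$$

The event $\{\|g\|^2\le5\ell\}$ has probability $1-O(\epsilon^2)$. On it, (20) gives, for every fixed $t>0$,

$$\xi_A(z^{(m)})\ge\xi_A(z^*)\exp(-t(1+\|z^*_{A\setminus A^\circ}\|^2)).$$

Apply (10) and Lemma 1(a), and then let $t\to0$. This yields $E\phi(\xi_A(z))\ge(\alpha_1-o(1))K_A$.

The summands in (4) are nonnegative and bounded, so the multiplicative Chernoff bound shows that $u$ is rejected with probability at most $e^{-cLK_A}$. Since $LK_A\ge M^\nu$, all $M$ such candidates are accepted with probability $1-o(1)$.

Candidates matching the same index have $|\langle u_{k_0},u'_{k_0}\rangle|=1-o(1)$. Candidates matching different indices have $|\langle u_{k_0},u'_{k_0}\rangle|=o(1)$. The algorithm thus keeps exactly one candidate for each index. This proves the theorem when $j\in A^\circ$.

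*4) Transfer to a noisier modality.* Suppose that $j\notin B:=A^\circ$. By (2), $K_B$ is a constant multiple of $K_A$. Condition on a successful first stage, and let the kept candidate $u$ match $m$.

For a fresh sample, define

$$F=\{\xi_B(z)\ge1\},\qquad q_m=P(F,\ \gamma[m]=1).$$

Neither depends on $w$. Apply the construction of Step 1 to the vectors $(u_B,w)$, with $w$ in modality $j$. Relations (19), (20) and (22) then hold for $\xi_B$.

On $\{\|g\|^2\le5\ell\}$, the exponent in (20) for $\xi_B$ is bounded, because $u$ matches $m$. Lemma 1(a) therefore gives

$$q_m\ge\epsilon P_1(\xi_B\ge C)-O(\epsilon^2)\ge cK_A.$$

By Lemma 3, bound (22) applies to every heavy $m'\ne m$. So the probability that $F$ occurs while such an index is active is $o(K_A)$. It follows that

$$P(F)\le P_0(\xi_B\ge1/2)+\epsilon P_1(\xi_B\ge1/2)+o(K_A)=O(K_A).$$

Outside a subset of $F$ of probability $o(K_A)$, we also have $V_j=\gamma[m]\langle w,d_j^m\rangle^2+o(1)$ on $F$.

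Given $\gamma$, the variable $\langle w,y_j\rangle$ is $\mathsf N(0,1+\lambda_jV_j)$ and is independent of $F$. The mean of one summand in (5) is thus

$$e^{-1/2}E\big[1-e^{-\lambda_jV_j/2};F\big]=e^{-1/2}q_m\big(1-e^{-\lambda_j\langle w,d_j^m\rangle^2/2}\big)+o(K_A).\tag{23}$$

Each summand is bounded and has second moment $O(K_A)$. There are at least $\zeta L-1$ summands, and $M|\mathcal N_j|=e^{o(LK_A)}$ pairs $(m,w)$. By Bernstein's inequality, with probability $1-o(1)$ all the empirical means are within $o(K_A)$ of (23).

The main term of (23) is strictly increasing in $\langle w,d_j^m\rangle^2$, and the radius of $\mathcal N_j$ tends to zero. Since $q_m\ge cK_A$, every maximizer has $\langle w,d_j^m\rangle^2=1-o(1)$.

*5) The case $\beta_A>1$.* Here (8) implies $L\epsilon^2/N_j\to\infty$. Put $a^m=\langle u,d_j^m\rangle^2$. The mean of the cosine in (6) is

$$\Psi_t=e^{-t/\lambda_j}Ee^{-tV_j}=e^{-t/\lambda_j}(1-\epsilon)^M\prod_m(1+\bar\epsilon e^{-ta^m}).$$

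By Jensen's inequality and (18), $\Psi_t\ge c$ for $0\le t\le R$.

Let $\Delta(u)$ be (6) with these means in place of the empirical ones, and let $\varphi(a)=(1-e^{-a})^R$. The $R$th difference removes the terms that are affine in $t$. Expanding the logarithms and using $1-e^{-qa}\le q(1-e^{-a})$ gives

$$\Delta(u)=\sum_m\sum_{q\ge1}\frac{(-1)^{q+1}\bar\epsilon^{\,q}}{q}(1-e^{-qa^m})^R=(1+O(\epsilon))\,\epsilon\sum_m\varphi(a^m).$$

The indices with $a^m\le M^{-\nu/4}$ contribute at most $M^{1-\nu R/4}=o(1)$ to the last sum. By Lemma 3, the other $a^m$ sum to at most $1+o(1)$.

The function $\varphi(a)/a$, extended by zero at $a=0$, is strictly increasing on $[0,1]$, because $Ra>e^a-1$ on $(0,1]$. With $a^*=\max_ma^m$, we obtain

$$\varphi(a^*)-o(1)\le\Delta(u)/\epsilon\le\varphi(a^*)/a^*+o(1).$$

The net has $e^{o(L\epsilon^2)}$ points. By Hoeffding's inequality, $\hat\Delta=\Delta+o(\epsilon)$ on the whole net with probability $1-o(1)$.

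Let $\zeta_M\to0$ more slowly than these error terms and the net radius. Then the net point nearest to each atom is accepted, and every accepted point has $a^*=1-o(1)$. As in Step 3, exactly one point is kept for each atom. ∎

### D. Proofs of the Corollaries

*Corollary 1.* If $L/L_j^*\to0$, then $LK_A=o(H_A+N_A)$ for every $A\ni j$, so (7) holds. If $L/L_j^*\to\infty$, then (8) holds for a minimizing $A$. If this set varies with $M$, apply Theorem 2 along each of the finitely many resulting subsequences.

For $A\ni j$ and $k\in A^\circ$, we have $N_A\ge(N_j+N_k)/2$ and $K_A\le C\ell^{J/2}\epsilon^{1+\min(1,\sigma_k^2)}$. This gives the lower bound on $L_j^*$.

For the upper bound, take any $k$ and let $A=\{j,k\}$. Then $H_A+N_A\le(N_j+N_k)\log\ell$ and $K_A\ge c\,\ell^{-1/2}\epsilon^{1+\min(1,\sigma_k^2)}$. ∎

*Corollary 2.* We have $L^\dagger=H_{[J]}/K_{[J]}$ and $H_{[J]}/N_{[J]}\to\infty$. Above the threshold, Theorem 2 applies with $A=[J]$ to every $j$.

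Below the threshold, we check (7) for every nonempty $A$. If $A\supseteq B$, then $H_A=H_{[J]}$. Also $K_A\le K_{[J]}$, because for $k\notin B$,

$$(1+\lambda_k)^\beta(1-\beta\lambda_k)\le1-\beta^2\lambda_k^2<1.$$

If $A\not\supseteq B$, then (2) gives $K_A=O(\ell^{-1/2}K_{[J]})$. Hence $LK_A=O(N_A\ell^{-1/2}\log\ell)=o(N_A)$. ∎

*Corollary 3.* With a shared code, stack the $J$ original observations and divide by $\sqrt J$. The result is a unimodal instance of (1) with dimension $JN$, unit-norm atoms and noise variance $\sigma^2/J$. Its Gram matrix is the average of the $J$ Gram matrices, so Assumption 2 holds with $JC_0$ in place of $C_0$.

For the stated $L$, the quantity $LK_{\{1\}}$ of this instance has order $N\sqrt\ell$, so (8) holds. Theorem 2 recovers the stacked atoms, and hence each of their normalized blocks. The claim about (1) follows from Corollary 2. ∎
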